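# WHAT CAN A SOCIETY WITH UNANIMOUS LEARNING RULES COME TO BELIEVE?

Claude

*Autonomous unpublished manuscript*

This paper asks which conclusions a society can reach about a finite set of states. Its members update correctly on their private signals and pool their neighbors' beliefs by time-invariant rules that are unanimous, monotone, and weakly separable, with no bound on curvature. We characterize the maps $\sigma$ for which some such society almost surely becomes certain of $\sigma(\theta)$ whenever the state is $\theta$. There is exactly one restriction: a state that is believed whenever it is false must also be believed when it is true. This restriction holds on every strongly connected network. Every map that satisfies it is realized on a large complete network by agents who share one anonymous rule and one suitably chosen signal structure, and each of whom would learn the truth alone. With three or more states this includes every permutation, so a society can be wrong with probability 1 in every state. The median rule provides a five-state example. Behind the construction is a theorem of Sonnenschein–Mantel–Debreu type: up to scale and uniform approximation, the expected motion of beliefs in such symmetric societies is restricted only at beliefs supported on at most two states.

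KEYWORDS: Social networks, non-Bayesian learning, mislearning, testable restrictions.

## 1. INTRODUCTION

AN AXIOMATIC MODEL of social learning is useful to the extent that its axioms restrict what people end up believing. Molavi, Tahbaz-Salehi, and Jadbabaie (2018), henceforth MTJ, proposed such a model. Agents apply Bayes' rule to their own signals and combine their neighbors' latest beliefs by a weakly-separable rule. The rule ignores the names of the states and responds positively to every neighbor. It is *unanimous* if it returns the neighbors' belief whenever they all hold the same one.

MTJ showed that unanimous rules lead to the truth if their logarithmic curvature lies in $[-1,1]$. Outside this range, they gave examples in which agents mislearn with positive probability or almost never learn. These examples do not say how much of the link between beliefs and truth survives. One might expect a good deal of it to survive. Every agent reads her evidence correctly, evidence for a state is always passed on as support for that state, and unanimity prevents a shared opinion from amplifying itself. Must such a society at least do as well as a random guess? More generally, which functions of the state can it learn?

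We answer the second question completely, and the answer to the first is no. Say that a society *implements* a map $\sigma$ if, in each state $\theta$, all agents almost surely become certain of $\sigma(\theta)$.

We begin with an example. Five states lie on a circle, each agent sees the state with skewed noise, and a large group pools its beliefs by taking the median probability of each state. Any member would learn the state alone. The group, whatever the state, becomes certain of the next one on the circle.

We then characterize belief dynamics in *symmetric* societies, in which everyone observes everyone, all agents have the same signal structure, and all use the same anonymous rule. If only two states remain in contention, the expected gain of one over the other is at least as large when the first is true as when the second is. We show that nothing else is implied. Up to a change of time scale, every continuous family of drifts with this property can be approximated uniformly.

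Our main result concerns long-run beliefs. On any strongly connected network, a state that can be learned whenever it is false can also be learned when it is true. This is the only obstacle to implementation: every map compatible with it is implemented by some symmetric society. With two states, the obstacle prevents a society from being always wrong. With three or more, every permutation of the states can be implemented. The construction needs many agents and a designed signal structure, and it does not control curvature. We therefore also show that, with two states, any relaxation of the bound $[-1,1]$ to $[-K,K]$ allows a two-agent society to reach the same conclusion regardless of the truth.

The closest earlier result is Theorem 7 of MTJ, described above. Its positive part builds on Jadbabaie et al. (2012). Oukaci, Rodríguez Farrés, and Cerquides (2026) extended it to time-varying rules while keeping the curvature bound, and Kayaalp et al. (2022) compared the speeds of the linear and log-linear rules. These papers identify rules that succeed and study how quickly they do so. We know of no earlier description of the outcomes that the whole class can produce, or of a member of the class that is almost surely wrong in every state.

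Incorrect learning is also known to arise from overreaction to one's own signals (Epstein, Noor, and Sandroni (2010)) and from misspecified models (Bohren and Hauser (2021), Frick, Iijima, and Ishii (2023)). Our agents know their signal distributions and use them correctly. From the last two papers we borrow two methods: the local analysis of beliefs near a point mass and the iterated elimination of states. The form of our question comes from Sonnenschein (1973), Mantel (1974), and Debreu (1974). The approximation argument uses the extension formula of McShane (1934) and the idea, associated with Nachbin (1965), of approximating monotone functions by means of functions that separate an order. Our strict comparison of growth rates is in the spirit of van den Berg and Kesten (1993).

Section 2 describes the model and Section 3 the example. Section 4 characterizes belief dynamics, and Section 5 characterizes long-run beliefs. All proofs are in the Appendix.

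## 2. SETUP

There are $n$ agents and a finite set of states $\Theta$, with $|\Theta|\ge2$. In each period $t\ge1$, agent $i$ receives a signal $\omega_{it}$ from a finite set $S$. In state $\theta$, signals are independent across agents and periods, and $\omega_{it}$ has a full-support distribution $\ell_i^\theta$. For any two distinct states $a$ and $b$, some agent has $\ell_i^a\ne\ell_i^b$. We write $\mathbb P^\theta$ and $\mathbb E^\theta$ for probability and expectation in state $\theta$.

Agent $i$ observes the beliefs of a set of agents $N_i$ that includes herself. The resulting directed network is strongly connected.

### 2.1. *Social Learning Rules*

An *aggregator* for agent $i$ is a function $\psi_i:\mathbb R^n_+\to\mathbb R_+$ that is continuous, is homogeneous of degree 1, and depends only on the coordinates in $N_i$. On the open orthant, it is smooth and has strictly positive partial derivatives in those coordinates.

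Initial beliefs $\mu_{i0}$ are uniform. Let $\mu_t(k)$ be the vector of probabilities that the agents assign to state $k$ at time $t$. Agent $i$ forms an interim belief $\zeta_{it}$ and then applies Bayes' rule:

$$
\zeta_{it}(k)=\frac{\psi_i(\mu_t(k))}{\sum_{j\in\Theta}\psi_i(\mu_t(j))},
\qquad
\mu_{it+1}(k)=\frac{\zeta_{it}(k)\,\ell_i^k(\omega_{it+1})}{\sum_{j\in\Theta}\zeta_{it}(j)\,\ell_i^j(\omega_{it+1})}.
\tag{1}
$$

Beliefs have full support at all times. The rules in (1) are MTJ's unanimous weakly-separable rules, and they satisfy MTJ's imperfect recall, label neutrality, and monotonicity. They include the linear rule of DeGroot (1974), the log-linear rule, and all CES rules.

For an aggregator $\psi$, write $h(y)=\log\psi(e^{y_1},\dots,e^{y_n})$. Its *logarithmic curvature* in the direction of two distinct neighbors $i$ and $l$ is $-\partial_i\partial_lh/(\partial_ih\,\partial_lh)$.

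A *society* consists of a network, signal structures, and aggregators. It is *symmetric* if the network is complete, all agents have the same signal structure, and all use the same aggregator, which is invariant under permutations of its arguments. In a symmetric society, each agent's own signals identify the state.

### 2.2. *Implementation*

DEFINITION 1: A society *implements* $\sigma:\Theta\to\Theta$ if, for every $\theta$ and every agent $i$, $\mu_{it}(\sigma(\theta))\to1$ with $\mathbb P^\theta$-probability 1.

In this language, Theorem 7(a) of MTJ says that a society whose logarithmic curvatures all lie in $[-1,1]$ implements the identity.

## 3. THE MEDIAN RULE

The median has been recommended as a summary of a crowd's opinions since Galton (1907). Let $\operatorname{med}(x)$ be the $\lceil n/2\rceil$th smallest coordinate of $x$. This function is homogeneous of degree 1 and nondecreasing, so it can be used in (1), although it is neither smooth nor strictly increasing.

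PROPOSITION 1: *Let $\Theta=S=\mathbb Z/5\mathbb Z$ and $\ell_i^\theta(s)=w(s-\theta)$ for all $i$, where*

$$
\big(w(0),\dots,w(4)\big)=\tfrac1{50}(16,14,12,3,5).
$$

*On the complete network with $n$ sufficiently large, the rule $\psi=\operatorname{med}$ implements $\theta\mapsto\theta+1$. So does a symmetric society with the same signals whose aggregator is a smooth, strictly increasing approximation of the median.*

The most likely signal is the true state. Nevertheless, about 52 percent of the agents receive $\theta+1$ or $\theta+2$, and both signals favor $\theta+1$ over $\theta$. A Bayesian with access to all signals would find this weak evidence outweighed by the strong evidence of the minority. The median sides with the majority, and it does so period after period.

## 4. BELIEF DYNAMICS

Suppose that the network is complete and that all agents use the same function $\psi$. They then share an interim belief $\zeta_t$. By homogeneity,

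$$
\zeta_{t+1}(k)\ \propto\ \zeta_t(k)\exp h(y_1^k,\dots,y_n^k),
\qquad
y_i^k=\log\frac{\ell_i^k(\omega_{it+1})}{\sum_j\zeta_t(j)\ell_i^j(\omega_{it+1})}.
\tag{2}
$$

Let $D_k^\theta(\zeta)$ be the expectation of $h(y_1^k,\dots,y_n^k)$ in state $\theta$, with $\zeta$ in place of $\zeta_t$. It is continuous on the closed simplex $\Delta\Theta$. We call $D$ the society's *drift*, since $D_k^\theta(\zeta_t)-D_j^\theta(\zeta_t)$ is the expected one-period change in $\log(\zeta_t(k)/\zeta_t(j))$.

DEFINITION 2: A *field* is a family of continuous functions $F_k^\theta:\Delta\Theta\to\mathbb R$, indexed by $\theta,k\in\Theta$. It is *pairwise monotone* if, for all $a\ne b$,

$$
F_a^a(\zeta)-F_b^a(\zeta)\ \ge\ F_a^b(\zeta)-F_b^b(\zeta)
\qquad\text{whenever }\zeta(a)+\zeta(b)=1.
\tag{3}
$$

THEOREM 1: *A field $F$ is pairwise monotone if and only if, for every $\delta>0$, there are a symmetric society and a constant $\eta>0$ such that*

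$$
\left|\frac{D_k^\theta(\zeta)-D_j^\theta(\zeta)}{\eta}-\big(F_k^\theta(\zeta)-F_j^\theta(\zeta)\big)\right|\le\delta
\qquad\text{for all }\theta,j,k,\zeta.
\tag{4}
$$

*Moreover, given $\delta$ and finitely many pairwise monotone fields, a single signal structure serves for all of them and for all sufficiently large $n$.*

With two states, condition (3) applies at every belief. With three or more, it applies only on the edges of the simplex. On any compact set of full-support beliefs, one can then prescribe an arbitrary continuous drift, separately for each true state, and approximate it up to scale. Binary examples thus overstate what monotonicity delivers.

To see where this freedom comes from, note that the reports about state $k$ form a large sample from a distribution that depends on $k$, on the current belief, and on the true state. The aggregator never sees a label, but it can respond to the shape of this sample. Monotonicity constrains that response only when one such distribution stochastically dominates another. The proof builds a signal structure that destroys every dominance relation standing in the way of $F$.

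## 5. LONG-RUN BELIEFS

### 5.1. *A Restriction on All Societies*

We now return to arbitrary networks with heterogeneous rules and signals. Let $C_k$ be the event that $\mu_{it}(k)\to1$ for all agents $i$.

THEOREM 2: *Consider any society and any state $k$. If $\mathbb P^\theta(C_k)>0$ for every $\theta\ne k$, then $\mathbb P^k(C_k)>0$.*

When everyone is nearly certain of $k$, the belief in each rival state evolves almost without regard to the other rivals. A rival grows faster when it is true than when $k$ is true. Hence, if no rival can recover even when it is true, none can recover under $k$. The main work in the proof is to show that this comparison of growth rates is strict, even for rules under which disagreement is unbounded and the influence of an informed agent can fade.

### 5.2. *Characterization*

Our main result states that implementation is subject to no further restriction.

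THEOREM 3: *A map $\sigma:\Theta\to\Theta$ is implemented by some society if and only if, for every state $k$,*

$$
\sigma(\theta)=k\ \text{ for all }\theta\ne k
\quad\Longrightarrow\quad
\sigma(k)=k.
\tag{5}
$$

*Moreover, there are a signal structure and an integer $n_0$, depending only on $\Theta$, with the following property. For each $n\ge n_0$, every $\sigma$ satisfying (5) is implemented by a symmetric society with $n$ agents and that signal structure, and beliefs converge exponentially fast almost surely.*

Thus the network and the data can be held fixed, with the pooling rule alone determining which function of the state is learned. Counting the maps that violate (5) gives the following.

COROLLARY 1: *If $|\Theta|=2$, the only map that cannot be implemented is the one that exchanges the two states. If $|\Theta|\ge3$, exactly $|\Theta|(|\Theta|-1)$ of the $|\Theta|^{|\Theta|}$ maps cannot be implemented, and every permutation can.*

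A society that implements a permutation loses no information, since an outsider could recover the state from its limit beliefs. Yet if the permutation has no fixed point, its members are never right, although each of them would have been right on her own.

### 5.3. *Curvature*

Theorem 3 places no bound on curvature. Our last result shows that mislearning with probability 1, in one of two states, is possible arbitrarily close to the range in which MTJ guarantee learning.

PROPOSITION 2: *Suppose $|\Theta|=2$ and $K>1$. There is a two-agent society with logarithmic curvatures in $[-K,K]$ that implements a constant map.*

We do not determine the least curvature needed to implement a general map.

## APPENDIX A: PROOFS

NOTATION: We write $\mathbf 1$ for the vector of ones, $e_k$ for the point mass at $k$, $\|x\|$ for the sup norm, and $\max x$ for the largest coordinate of $x$. Inequalities, exponentials, and logarithms of vectors are taken coordinatewise. A map is *topical* if it is nondecreasing and adding a constant to all its arguments adds that constant to all its values. Topical maps are 1-Lipschitz in the sup norm, because $x\le x'+\|x-x'\|\mathbf 1$ (Crandall and Tartar (1980)).

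LEMMA A.1: *Every permutation-invariant topical function $h_0:\mathbb R^n\to\mathbb R$ is the limit, uniformly on bounded sets, of functions $\log\psi(e^y)$ in which $\psi$ is a permutation-invariant aggregator for the complete network.*

PROOF: Convolve $h_0$ with a smooth permutation-invariant density supported on $[-\alpha,\alpha]^n$. The result $h_\alpha$ is smooth, topical, permutation invariant, and within $\alpha$ of $h_0$. On the open orthant, set $\psi(x)=\exp h_\alpha(\log x)+\alpha\sum_ix_i$. This function is smooth and homogeneous of degree 1, with positive partial derivatives. The convergence holds as $\alpha\to0$.

Extend $\psi$ to the boundary by $\psi(x)=\inf_{\epsilon>0}\psi(x+\epsilon\mathbf 1)$. The extension is nondecreasing, homogeneous, and upper semicontinuous. It is also lower semicontinuous, since $x^r\to x$ implies that $x^r\ge(1-\epsilon)x$ eventually. *Q.E.D.*

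LEMMA A.2: *Suppose beliefs follow (2) with $h$ continuous, and fix $\theta$. Suppose the states can be listed as $k_1,\dots,k_m$ so that, for each $r<m$, there is a state $j$ with*

$$
D_j^\theta(\zeta)>D_{k_r}^\theta(\zeta)
\qquad\text{whenever }\zeta(k_1)=\dots=\zeta(k_{r-1})=0.
$$

*Then $\mu_{it}(k_m)\to1$ exponentially fast for all $i$, with $\mathbb P^\theta$-probability 1.*

PROOF: Assume inductively that $\zeta_t(k_1),\dots,\zeta_t(k_{r-1})\to0$ almost surely. By compactness, there is $c>0$ such that $D_{k_r}^\theta-D_j^\theta\le-c$ on a neighborhood of the indicated face. This neighborhood contains $\zeta_t$ for all large $t$.

The process $\log(\zeta_t(k_r)/\zeta_t(j))$ is the sum of its accumulated drifts and a martingale with bounded increments, and the martingale is almost surely $o(t)$. Hence $\limsup_t t^{-1}\log\zeta_t(k_r)\le-c$, which completes the induction. Finally, $\mu_{it+1}(k)/\zeta_t(k)$ is bounded. *Q.E.D.*

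LEMMA A.3: *Fix $a\ne b$. For a signal profile $\omega$, let $Y(\omega)=(\log(\ell_i^a(\omega_i)/\ell_i^b(\omega_i)))_i$, and let $y^-$ and $y^+$ be the coordinatewise minimum and maximum of $Y$. A profile $\omega$ drawn in state $b$ can be coupled with a profile $\omega'$ drawn in state $a$ so that $Y(\omega)\le Y(\omega')$ always and $(Y(\omega),Y(\omega'))=(y^-,y^+)$ with positive probability.*

PROOF: Treat the agents independently. For each $s$, set $\omega_i=\omega_i'=s$ with probability $\min\{\ell_i^a(s),\ell_i^b(s)\}$. With the remaining probability, draw $\omega_i$ and $\omega_i'$ independently, in proportion to $(\ell_i^b-\ell_i^a)^+$ and $(\ell_i^a-\ell_i^b)^+$, respectively. In the second case $Y_i(\omega)<0<Y_i(\omega')$, and the pair of extreme values has positive probability. If $\ell_i^a=\ell_i^b$, then $Y_i$ is identically zero. *Q.E.D.*

### *Proof of Proposition 1*

By rotational symmetry, it suffices to consider $\theta=0$. The likelihoods of the signals $0,1,2$, multiplied by 50, are as follows.

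| State | $s=0$ | $s=1$ | $s=2$ |
|---|---|---|---|
| 0 | 16 | 14 | 12 |
| 1 | 5 | 16 | 14 |
| 2 | 3 | 5 | 16 |
| 3 | 12 | 3 | 5 |
| 4 | 14 | 12 | 3 |

Let $m_s$ be the $\zeta$-weighted average of column $s$. Dividing the entries of row $k$ by $m_0,m_1,m_2$ gives three ratios. Let $R_k(\zeta)$ be the middle one.

Any two of these three signals have total probability at least $26/50$. So, with probability tending to 1 as $n\to\infty$, each such pair accounts for more than half of the agents. On this event, which does not depend on $\zeta$, the median of the numbers $e^{y_i^k}$ lies between any two of the three ratios and hence equals $R_k(\zeta)$. The $y_i^k$ are uniformly bounded, so $D_k^0\to\log R_k$ uniformly on $\Delta\Theta$.

We eliminate the states in the order $3,4,2,0$. Rows 3 and 4 lie strictly below row 0, so $R_3<R_0$ and $R_4<R_0$ everywhere.

Suppose next that $\zeta(3)=\zeta(4)=0$. Then $3m_1<16m_0$, so $3/m_0$ is smaller than both $5/m_0$ and $16/m_1$. Hence $3/m_0<R_1$. Also,

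$$
6(m_1-m_0)+(14m_1-5m_2)=124\,\zeta(0)+220\,\zeta(1)+2\,\zeta(2)>0.
$$

Thus $5/m_1$ is smaller than at least one of $5/m_0$ and $14/m_2$. It is also smaller than $16/m_1$, so $5/m_1<R_1$. Consequently, $R_2\le\max\{3/m_0,5/m_1\}<R_1$.

Finally, if $\zeta(0)+\zeta(1)=1$, then

$$
R_1\ge\min\{16/m_1,14/m_2\}\ge1\ge\max\{14/m_1,12/m_2\}\ge R_0.
$$

The second inequality is strict if $\zeta(0)>0$, and the third is strict if $\zeta(1)>0$.

These are strict inequalities between continuous functions on compact sets. They therefore hold for $D^0$ when $n$ is large, and they persist under a sufficiently close approximation from Lemma A.1. Lemma A.2 gives both claims. *Q.E.D.*

### *Proof of Theorem 1*

Suppose $\zeta(a)+\zeta(b)=1$. Then $y_i^a$ is a nondecreasing function of $\ell_i^a(\omega_i)/\ell_i^b(\omega_i)$, and $y_i^b$ is a nonincreasing function of it. By Lemma A.3, the expectation of $h(y^a)-h(y^b)$ is at least as large in state $a$ as in state $b$. Every drift therefore satisfies (3), and so does every field that can be approximated as in (4).

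For the converse, let $F$ be pairwise monotone. Subtracting $\sum_j\zeta(j)F_j^\theta(\zeta)$ from each $F_k^\theta(\zeta)$ affects neither (3) nor (4), so we may assume that this sum is zero. When $\zeta(a)+\zeta(b)=1$, we then have $F_a^\theta=\zeta(b)(F_a^\theta-F_b^\theta)$. It follows that

$$
F_k^\theta(e_k)=0,
\qquad
F_a^b(\zeta)\le F_a^a(\zeta)\quad\text{whenever }\zeta(a)+\zeta(b)=1.
\tag{6}
$$

Let $\mathcal Z=\Theta\times\Theta\times\Delta\Theta$. For $z=(\theta,k,\zeta)$, write $F(z)=F_k^\theta(\zeta)$. Given a signal structure $\ell$ and a function $\varphi$, define

$$
y_z(s)=\log\frac{\ell^k(s)}{\sum_j\zeta(j)\ell^j(s)},
\qquad
\langle\varphi\rangle_z=\sum_s\ell^\theta(s)\,\varphi(y_z(s)).
$$

Consider the compact set

$$
\mathcal P=\{(z,z')\in\mathcal Z^2:\ F(z)\ge F(z')+\delta/4\}.
$$

*Step 1: Separating one pair.* For $v\in\mathbb R^\Theta$ and small $\epsilon>0$, let $\mathcal E(v,\epsilon)$ be the binary signal structure $\ell^\theta(\pm)=(1\pm\epsilon v_\theta)/2$. The *ramp* across a nondegenerate compact interval is the continuous function that equals 0 to its left, equals 1 to its right, and is affine on it.

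We claim that each pair in $\mathcal P$ has a neighborhood $U$ in $\mathcal Z^2$, a vector $v$, and a compact interval $I\not\ni0$ with the following property. For all sufficiently small $\epsilon$, the ramp $\varphi$ across $\epsilon I$ satisfies

$$
\inf_{(z,z')\in U}\big(\langle\varphi\rangle_z-\langle\varphi\rangle_{z'}\big)>0
\qquad\text{under }\mathcal E(v,\epsilon).
\tag{7}
$$

Let the pair be $z=(\theta,k,\zeta)$ and $z'=(\theta',k',\zeta')$. Put $u=e_k-\zeta$ and $u'=e_{k'}-\zeta'$. As $\epsilon\to0$, we have $y_z(\pm)/\epsilon\to\pm v\cdot u$, uniformly in $z$. So, for $c\ne0$ and small $\epsilon$, the probability in state $\theta$ that $y_z>\epsilon c$ is

$$
Q(z)=
\begin{cases}
\mathbb I_{\{c<0\}}&\text{if }|v\cdot u|<|c|,\\[2pt]
\tfrac12\big(1+\epsilon v_\theta\operatorname{sgn}(v\cdot u)\big)&\text{if }|v\cdot u|>|c|.
\end{cases}
$$

We choose $v$ and $c$ so that $Q(z)>Q(z')$. The case $u=u'=0$ cannot occur, since (6) would give $F(z)=F(z')=0$. Three cases remain.

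(i) Suppose $u\ne\pm u'$. Choose $v$ with $|v\cdot u|\ne|v\cdot u'|$, and take $|c|$ strictly between these numbers. Let $c>0$ if $|v\cdot u|$ is the larger, and let $c<0$ otherwise. Then $Q(z)-Q(z')\to1/2$.

(ii) Suppose $u=-u'\ne0$. Choose $v$ with $v\cdot u=1$. The coordinates of $u$ sum to zero, so we may add a constant to $v$ to make $v_\theta+v_{\theta'}>0$. With $c=1/2$, we get $Q(z)-Q(z')=\epsilon(v_\theta+v_{\theta'})/2>0$.

(iii) Suppose $u=u'\ne0$. Since $k$ is the only positive coordinate of $u$, we have $k=k'$ and $\zeta=\zeta'$. Hence $\theta\ne\theta'$. If $u$ were a negative multiple of $e_\theta-e_{\theta'}$, we would have $k=\theta'$ and $\zeta(\theta)+\zeta(\theta')=1$. Then (6) would give $F(z)\le F(z')$, a contradiction. So some $v$ has a positive inner product with both $u$ and $e_\theta-e_{\theta'}$. With $c=v\cdot u/2$, we get $Q(z)-Q(z')=\epsilon(v_\theta-v_{\theta'})/2>0$.

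Take an interval $I$ around $c$ that avoids $0$, $\pm v\cdot u$, and $\pm v\cdot u'$. Let $U$ consist of the pairs with the same $\theta,k,\theta',k'$ and with beliefs sufficiently close to $\zeta$ and $\zeta'$. For all small $\epsilon$, each value of $y$ stays on one side of $\epsilon I$ throughout $U$. The difference in (7) is then constant on $U$ and equal to $Q(z)-Q(z')$. This proves the claim.

*Step 2: Separating all pairs with one signal structure.* Cover $\mathcal P$ by finitely many such neighborhoods $U_1,\dots,U_r$, with vectors $v^q$ and intervals $I_q$. Let $v^{r+1}$ be any vector with distinct coordinates.

Choose $\epsilon_1,\dots,\epsilon_{r+1}$ in this order, each small enough to meet two requirements. First, for $q\le r$, the ramp $\varphi_q$ across $\epsilon_qI_q$ satisfies (7) on $U_q$; call the infimum $\gamma_q$. Second, for $q'>q$, all values $y_z(\pm)$ under $\mathcal E(v^{q'},\epsilon_{q'})$ are closer to zero than any point of $\epsilon_qI_q$. The function $\varphi_q$ equals $\varphi_q(0)$ at all such values.

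Choose positive weights $p_1,\dots,p_{r+1}$ with $p_q\gamma_q>p_1+\dots+p_{q-1}$ for $q\le r$, and rescale them to sum to $1/3$. Define the common signal structure by

$$
\ell^\theta(0)=\tfrac23,
\qquad
\ell^\theta(q,\pm)=\tfrac12p_q\big(1\pm\epsilon_qv^q_\theta\big),\quad q=1,\dots,r+1.
$$

It has full support, and its last component makes the distributions $\ell^\theta$ distinct. We have $y_z(0)=0$, and $y_z(q,\pm)$ is the same as under $\mathcal E(v^q,\epsilon_q)$.

Under this structure, let $T_q(z)=\langle\varphi_q\rangle_z$ for $q\le r$. Consider $T_q(z)-T_q(z')$ for $(z,z')\in U_q$. Component $q$ contributes at least $p_q\gamma_q$. The earlier components contribute at least $-(p_1+\dots+p_{q-1})$. The later components and the signal $0$ contribute nothing. Hence there is $\gamma>0$ such that

$$
\max_{q\le r}\big(T_q(z)-T_q(z')\big)\ge\gamma
\qquad\text{for all }(z,z')\in\mathcal P.
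\tag{8}
$$

*Step 3: The rule.* Choose $\Lambda>0$ with $\Lambda\gamma\ge2\max|F|$. For $x\in\mathbb R^r$, define

$$
\Psi(x)=\min_{z'\in\mathcal Z}\Big[F(z')+\Lambda\max\{0,\ x_1-T_1(z'),\dots,x_r-T_r(z')\}\Big].
$$

This function is nondecreasing and $\Lambda$-Lipschitz. Moreover,

$$
F(z)-\delta/4\ \le\ \Psi(T(z))\ \le\ F(z).
\tag{9}
$$

The upper bound follows by taking $z'=z$. For the lower bound, the bracket is at least $F(z)$ if $(z,z')\in\mathcal P$, by (8). Otherwise it is at least $F(z')>F(z)-\delta/4$.

Let $L$ be a common Lipschitz constant of the ramps, and fix $\eta>0$ with $\eta\Lambda L\le1$. For $y\in\mathbb R^n$, set

$$
\widehat T_q(y)=\frac1n\sum_{i=1}^n\varphi_q\big(y_i-\operatorname{med}(y)\big),
\qquad
h_0(y)=\operatorname{med}(y)+\eta\,\Psi\big(\widehat T(y)\big).
$$

The function $h_0$ is permutation invariant and commutes with the addition of constants. To check monotonicity, let $y\le y'$ and $d=\operatorname{med}(y')-\operatorname{med}(y)\ge0$. Then $\widehat T_q(y')\ge\widehat T_q(y)-Ld$ for each $q$. Hence $h_0(y')-h_0(y)\ge d-\eta\Lambda Ld\ge0$, and $h_0$ is topical.

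*Step 4: The drift.* Let $\widehat\ell$ be the empirical distribution of $n$ signals drawn in state $\theta$, and let $y=(y_z(\omega_i))_i$. With probability tending to 1, $\widehat\ell(0)>1/2$. On this event, for all $k$ and $\zeta$,

$$
\operatorname{med}(y)=0,
\qquad
\|\widehat T(y)-T(z)\|\le\sum_s|\widehat\ell(s)-\ell^\theta(s)|.
$$

Also, $h_0(y)$ is bounded uniformly in $n$, $z$, and the signals. By the law of large numbers, $\mathbb E^\theta h_0(y)\to\eta\Psi(T(z))$ uniformly on $\mathcal Z$.

For every sufficiently large $n$, the error is at most $\eta\delta/8$. Lemma A.1 replaces $h_0$ by an aggregator at a further cost of at most $\eta\delta/8$. Together with (9), this gives $|D_k^\theta/\eta-F_k^\theta|\le\delta/2$, and (4) follows.

For finitely many fields, carry out Steps 1 and 2 for the union of their sets $\mathcal P$. *Q.E.D.*

### *Proof of Theorem 2*

Normalize $\psi_i(\mathbf 1)=1$, which does not affect (1), and let $H_i(x)=\log\psi_i(e^x)$. The map $H$ is a continuous topical self-map of $[-\infty,\infty)^n$. It preserves $\mathbb R^n$, and $H(0)=0$.

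Fix a state $j\ne k$. Let $Y_t=(\log(\ell_i^j(\omega_{it})/\ell_i^k(\omega_{it})))_i$, and define

$$
X_0=0,\qquad X_{t+1}=H(X_t)+Y_{t+1},\qquad M_t=\max X_t.
\tag{10}
$$

Let $M_t^{(s)}$ be the same quantity computed from the signals after period $s$. Since $X_s\le M_s\mathbf 1$, we have $M_{s+t}\le M_s+M_t^{(s)}$. Also, $|M_t|/t$ is bounded. By the theorem of Kingman (1968), these two properties of functions of an i.i.d. sequence imply that $M_t/t$ converges to a constant, almost surely and in mean. Denote this constant under $\mathbb P^\theta$ by $\Gamma^\theta(j)$.

LEMMA A.4: *If $\Gamma^k(j)\ge0$, then $\Gamma^j(j)>0$.*

PROOF: Let $y^-$ and $y^+$ be as in Lemma A.3, with $a=j$ and $b=k$, and let $\bar y=\max y^+$. Write $\Phi_L^\pm(u)$ for the result of applying the map $x\mapsto H(x)+y^\pm$ to $u$ a total of $L$ times.

We have $y^-\le0$, with strict inequality for some agent. The iterates $\Phi_L^-(0)$ are therefore nonpositive, and that agent's coordinate is negative for all $L\ge1$. If a neighbor of $i$ has a negative coordinate at one step, then $i$ has a negative coordinate at the next. By strong connectivity, $\Phi_n^-(0)\le-3\beta n\mathbf 1$ for some $\beta>0$. Since $H$ is topical,

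$$
\Phi_L^-(u)\le-3\beta L\,\mathbf 1
\qquad\text{for all }u\le0\text{ and all multiples }L\text{ of }n.
\tag{11}
$$

We next construct a stationary version of (10) in state $k$. The process $u_t=X_t-M_t\mathbf 1$ is a Markov chain in the compact space

$$
\mathcal U=\{u\in[-\infty,0]^n:\ \max u=0\}.
$$

The function $G(u)=\mathbb E^k\max(H(u)+Y_1)$ takes values in $[-\infty,\bar y]$ and is upper semicontinuous. Let $\pi_T$ be the average of the laws of $u_0,\dots,u_{T-1}$. Then $\int G\,d\pi_T=\mathbb E^kM_T/T\to\Gamma^k(j)\ge0$. Any weak limit point $\pi$ of $(\pi_T)$ therefore satisfies $\int G\,d\pi\ge0$.

In particular, $G$ is finite $\pi$-almost everywhere. At every point where $G$ is finite, the transition $u\mapsto H(u)+y-\max(H(u)+y)\mathbf 1$ is well defined and continuous for each value $y$ of $Y_1$. Let the chain stay put at all other points, and let $P$ be its transition operator. For continuous $f$, the function $Pf$ is bounded and continuous $\pi$-almost everywhere, and $\int(Pf-f)\,d\pi_T\to0$. Thus $\pi$ is invariant.

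Draw $Z_0$ from $\pi$, independently of the signals, and let $Z_{t+1}=H(Z_t)+Y_{t+1}$ in state $k$. Then $Z_t-(\max Z_t)\mathbf 1$ has law $\pi$ for every $t$, and

$$
\mathbb E\max Z_t=t\int G\,d\pi\ge0,
\qquad
\max Z_t\le\bar yt.
$$

It follows that $\max Z_L\ge-\beta L$ with probability at least $\beta/(\beta+\bar y)$. The $\pi$-probability of having a finite coordinate below $-\beta L$ tends to zero as $L\to\infty$. We can therefore fix a multiple $L$ of $n$ such that, with positive probability, every coordinate of $Z_L$ is either $-\infty$ or at least $-2\beta L$.

We always have $\Phi_L^-(Z_0)\le Z_L\le\Phi_L^+(Z_0)$. On the event just described, (11) therefore implies that $Z_0$ belongs to

$$
B=\{u\in\mathcal U:\ \Phi_L^+(u)\ge\Phi_L^-(u)+\beta L\,\mathbf 1\}.
$$

Indeed, in a coordinate where $Z_L=-\infty$, the right side of this inequality is also $-\infty$. Hence $\pi(B)>0$.

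Now apply Lemma A.3 independently in each period. This couples $Y_t$ with a vector $Y_t'\ge Y_t$ distributed as in state $j$, with $(Y_t,Y_t')=(y^-,y^+)$ occurring with some probability $p>0$. Let $Z_t'$ start at $Z_0$ and be driven by $Y_t'$. Any inequality $Z_t'\ge Z_t+c\mathbf 1$, once true, remains true at all later times.

Divide time into blocks of length $L$. Call a block *good* if $Z_t-(\max Z_t)\mathbf 1\in B$ at its start and all its $L$ pairs of inputs equal $(y^-,y^+)$. Each block is good with probability $\pi(B)p^L$, and each good block allows the gap $c$ to be increased by $\beta L$. After $r$ blocks,

$$
\mathbb E\max Z'_{rL}\ \ge\ \mathbb E\max Z_{rL}+r\beta L\,\pi(B)p^L\ \ge\ r\beta L\,\pi(B)p^L.
$$

Since $Z_0\le0$, the left side is at most $\mathbb E^jM_{rL}$. Therefore $\Gamma^j(j)\ge\beta\pi(B)p^L>0$. *Q.E.D.*

We now connect (10) to beliefs. Let $x_t=(\log(\mu_{it}(j)/\mu_{it}(k)))_i$ and $\epsilon_t=\|\log\mu_t(k)\|$. By (1),

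$$
x_{t+1}=H(\log\mu_t(j))-H(\log\mu_t(k))+Y_{t+1}.
$$

We have $x_t-\epsilon_t\mathbf 1\le\log\mu_t(j)\le x_t$ and $-\epsilon_t\mathbf 1\le H(\log\mu_t(k))\le0$. Hence

$$
\|x_{t+1}-H(x_t)-Y_{t+1}\|\le\epsilon_t.
\tag{12}
$$

Since $H$ is 1-Lipschitz and $x_0=0$, it follows that $\|x_t-X_t\|\le\sum_{s<t}\epsilon_s$. On $C_k$, this sum is $o(t)$ and $\max x_t\to-\infty$. Because $\mathbb P^j(C_k)>0$, we conclude that $\Gamma^j(j)\le0$. Lemma A.4 then gives $\Gamma^k(j)<0$.

This holds for every $j\ne k$, and we now display the dependence on $j$. Choose $\epsilon>0$ with $\Gamma^k(j)<-2\epsilon$ for all $j\ne k$. For some $A\ge0$, the event

$$
M_t(j)\le A-2\epsilon t\qquad\text{for all }t\ge0\text{ and all }j\ne k
\tag{13}
$$

has positive $\mathbb P^k$-probability. Choose $b$ with $1+|\Theta|e^{-b}\le e^\epsilon$.

Since $C_k$ is nonempty, there is a finite signal history, of some length $T$, after which $\max x_T(j)\le-A-b$ for all $j\ne k$. By full support and independence, with positive $\mathbb P^k$-probability this history occurs and the subsequent signals satisfy (13).

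On this event, suppose that $\epsilon_s\le\epsilon$ for $T\le s<T+t$, which is vacuous for $t=0$. Then (12) gives

$$
\max x_{T+t}(j)\ \le\ \max x_T(j)+M_t^{(T)}(j)+\epsilon t\ \le\ -b-\epsilon t
\qquad\text{for all }j\ne k.
$$

Hence $1/\mu_{iT+t}(k)\le1+|\Theta|e^{-b}$ for all $i$, so $\epsilon_{T+t}\le\epsilon$. By induction, the displayed bound holds for all $t$, and $C_k$ occurs. *Q.E.D.*

### *Proof of Theorem 3*

Necessity follows from Theorem 2. For sufficiency, let $\sigma$ satisfy (5). Call a state $\theta$ *paired* if $\sigma(\theta)\ne\theta$ and $\sigma(\sigma(\theta))=\theta$, and in that case call $\{\theta,\sigma(\theta)\}$ a *pair*.

We first assign to each paired state $\theta$ a state $\tau(\theta)\notin\{\theta,\sigma(\theta)\}$ such that

$$
\sigma(\tau(\theta))\ne\theta,
\qquad\text{and}\qquad
\tau(\tau(\theta))\ne\theta\ \text{ if }\tau(\theta)\text{ is paired}.
\tag{14}
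$$

Suppose there is exactly one pair. For each of its members $\theta$, condition (5) with $k=\theta$ provides a state $\tau(\theta)\ne\theta$ that $\sigma$ does not send to $\theta$. This state differs from $\sigma(\theta)$, so it is not paired, and (14) holds.

Suppose instead that there are $r\ge2$ pairs $\{a_1,b_1\},\dots,\{a_r,b_r\}$. Let $\tau$ be the successor map for the cyclic order $a_1,\dots,a_r,b_1,\dots,b_r$. Consecutive states belong to different pairs, and the cycle has length at least 4. So (14) holds again.

Define a field by

$$
F_k^\theta(\zeta)=
\begin{cases}
0&\text{if }k=\theta,\\
1&\text{if }\theta\text{ is not paired and }k=\sigma(\theta)\ne\theta,\\
1&\text{if }\theta\text{ is paired and }k=\tau(\theta),\\
2-4\zeta(\theta)&\text{if }\theta\text{ is paired and }k=\sigma(\theta),\\
-1&\text{otherwise.}
\end{cases}
$$

For this field, (3) requires $F_b^a+F_a^b\le0$ whenever $\zeta(a)+\zeta(b)=1$. If $\{a,b\}$ is a pair, the sum is $4-4\zeta(a)-4\zeta(b)=0$. Otherwise, each term is $1$ or $-1$. For both to equal 1, each of $a$ and $b$ would have to be the image of the other under $\sigma$ or $\tau$. They cannot both be images under $\sigma$, since $\{a,b\}$ is not a pair, and (14) excludes the other combinations. Thus $F$ is pairwise monotone.

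Apply Theorem 1, with $\delta=1/2$, to the finitely many fields obtained as $\sigma$ varies. This gives one signal structure and one threshold $n_0$. In the resulting societies, a gap of 1 between two entries of $F^\theta$ implies the corresponding strict inequality for $D^\theta$.

Fix the true state $\theta$ and apply Lemma A.2. First eliminate the states covered by the last line of the definition of $F$, each by comparison with $\theta$. If $\sigma(\theta)=\theta$, only $\theta$ remains. If $\sigma(\theta)\ne\theta$ and $\theta$ is not paired, eliminate $\theta$ by comparison with $\sigma(\theta)$.

If $\theta$ is paired, eliminate $\theta$ by comparison with $\tau(\theta)$. On the remaining face, $\zeta(\theta)=0$, so $F^\theta_{\sigma(\theta)}=2$ and $F^\theta_{\tau(\theta)}=1$. This eliminates $\tau(\theta)$. In every case, beliefs converge exponentially fast to certainty of $\sigma(\theta)$. *Q.E.D.*

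### *Proof of Proposition 2*

Let $\Theta=\{a,b\}$. The two agents observe each other, and both use $h(y)=y_2+g(y_1-y_2)$, where, for a constant $\alpha>0$,

$$
g(x)=\int_0^x\frac{\alpha\cosh^Ku}{1+\alpha\cosh^Ku}\,du.
$$

The function $g$ is odd, and $0<g'(0)\le g'<1$. So $h$ defines an aggregator, extended to the boundary as in Lemma A.1. Its logarithmic curvature is

$$
\frac{g''}{g'(1-g')}=K\tanh(y_1-y_2)\in[-K,K].
$$

As $\alpha\to0$,

$$
\frac{g(\log R)}{g'(0)}\ \to\ \int_0^{\log R}\cosh^Ku\,du\ \ge\ \frac{R^K-1}{K2^K}.
$$

Since $K>1$, we can fix a large $R$ and then a small $\alpha$ so that $g(\log R)>g'(0)(R-1)$.

Agent 2's signals are uninformative. Agent 1 receives the signal 1 with probability $pR$ in state $a$ and with probability $p$ in state $b$, and the signal 0 otherwise. Let $Y=\log(\ell_1^a(\omega_1)/\ell_1^b(\omega_1))$. Then

$$
\mathbb E^bg(Y)=p\big[g(\log R)-g'(0)(R-1)\big]+O(p^2).
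$$

Fix $p$ small enough that this is positive. Then $\mathbb E^ag(Y)\ge\mathbb E^bg(Y)>0$.

By (2), the Markov chain $\lambda_t=\log(\zeta_t(a)/\zeta_t(b))$ has bounded increments $g(y_1^a)-g(y_1^b)$, where $y_1^a-y_1^b=Y$. The increment tends to $g(Y)$ as $\lambda_t\to-\infty$ and to $-g(-Y)=g(Y)$ as $\lambda_t\to+\infty$. So there are $c,L>0$ such that, in either state, the expected increment is at least $c$ whenever $|\lambda_t|\ge L$. The strong law for martingales then implies that the chain almost surely visits $[-L,\infty)$ infinitely often.

Azuma's inequality and a union bound over time give a level $L'>L$ with the following property. From any starting point above $L'$, the chain stays above $L$ forever with probability at least $1/2$. On that event it tends to $+\infty$ almost surely.

Each occurrence of the signal 1 raises $\lambda_t$ by at least $g'(0)\log R$. A run of such signals of fixed length therefore takes the chain from anywhere in $[-L,\infty)$ to above $L'$. The conditional probability that $\lambda_t\to+\infty$ thus exceeds a fixed positive constant infinitely often. By Lévy's zero-one law, $\lambda_t\to+\infty$ almost surely in both states, so the society implements the constant map $a$. *Q.E.D.*
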